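# Beyond Isotropic Encoder Noise: Posterior Collapse in Hierarchical Variational Autoencoders Contains Horn's Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The known exact conditions for posterior collapse in linear variational autoencoders (VAEs) compare each principal component of the data with a threshold. Dang et al. (2024) solved a one-latent model with anisotropic fixed encoder variance and a two-latent hierarchy with isotropic fixed variance. We determine how far these two results can be combined. With one anisotropic variance, the optimal KL divergence of the top latent has a closed form at every depth. However, global minimizers of the same two-latent problem can have any number of active units from $1$ to the width $d$. With two anisotropic variances, collapse of the top latent encodes the positivity of an arbitrary Littlewood–Richardson coefficient. Every description of the collapse region by polynomial inequalities then has total degree $\Omega(4^d/d^{3/2})$, and componentwise analysis can miss the collapse threshold by an unbounded factor. These results follow from an exact collapse condition valid for every depth and all hyperparameters.

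## 1 Introduction

A variational autoencoder (Kingma & Welling, 2014) learns a latent representation by maximizing the evidence lower bound (ELBO). Training often leaves some latent coordinates with a variational posterior equal to the prior. This is called *posterior collapse*. In linear models its onset can be located exactly, as Lucas et al. (2019) and Wang & Ziyin (2022) did for one latent variable.

Dang et al. (2024) extended this analysis in two directions that concern us. Their Theorem 1 allows an arbitrary fixed diagonal encoder variance in a one-latent model. Their Theorem 3 solves a Markovian hierarchical VAE (MHVAE) with two latents, a fixed isotropic first variance and a learnable second variance. In both cases the optimum splits into scalar channels, one per principal component. One might expect the same structure for deep hierarchies with arbitrary fixed variances, with longer formulas.

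**Contribution:** We show that this expectation fails, and we locate where it fails.

1. With at most one anisotropic fixed variance, we give the optimal KL divergence of the top latent in closed form at every depth. We also construct an open set of two-latent problems whose number of active units is not determined by the hyperparameters (Section 3).
2. For arbitrary fixed diagonal variances, we characterize the optimal KL divergence, and hence complete collapse (Section 4.1).
3. With two anisotropic variances, we prove that this condition contains Horn's problem on eigenvalues of sums of matrices. At each fixed depth $T\ge3$, the smallest polynomial collapse criterion has size $2^{\Theta(d)}$ (Section 4.2).
4. We bound the error of channelwise analysis from both sides, and prove that deciding whether a channelwise optimum exists is NP-hard (Section 4.3).

**Notation:** For a real symmetric matrix $X$, $\operatorname{eig}(X)$ lists its eigenvalues in non-increasing order, and $\preceq$ is the positive semidefinite order. We write $\langle v\rangle$ for the sum of the entries of an array $v$. Scalar functions act on vectors entrywise. The data $x\in\mathbb R^{D_0}$ have second moment $A=\mathbb E(xx^\top)$, with eigenvalues $\theta_1^2\ge\theta_2^2\ge\cdots$. We assume $\theta_d>0$.

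## 2 Background

**Linear MHVAE:** Put $z_0=x$, and let $z_1,\dots,z_T\in\mathbb R^d$ be the latents. The encoders, decoders and prior are

$$
q(z_t|z_{t-1})=\mathcal N(W_tz_{t-1},\Sigma_t),\quad p(z_{t-1}|z_t)=\mathcal N(U_tz_t,\eta_{\rm dec}^2I),\quad p(z_T)=\mathcal N(0,\eta_{\rm enc}^2I).
$$

All $\Sigma_t$ are positive diagonal matrices. For $t<T$, $\Sigma_t$ is fixed, with entries $\sigma_{t,1}^2\le\dots\le\sigma_{t,d}^2$. The matrices $W_t$, $U_t$ and $\Sigma_T$ are learned. Given weights $\beta_1,\dots,\beta_T>0$ and $\beta_0=1$, twice the negative weighted ELBO is, up to a constant,

$$
\mathcal L=\frac1{\eta_{\rm dec}^2}\sum_{t=0}^{T-1}\beta_t\,\mathbb E\|z_t-U_{t+1}z_{t+1}\|^2+2\beta_TK,\qquad K:=\mathbb E\,D_{\rm KL}\big(q(z_T|z_{T-1})\,\|\,p(z_T)\big).
$$

For $T=2$ this is the objective of Dang et al. We set $\tau=\beta_T\eta_{\rm dec}^2$ and, for $i\le d$ and $1\le t<T$,

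$$
\ell_{0,i}=\log\frac{\theta_i^2}{\tau},\qquad \ell_{t,i}=\log\frac{\beta_t\sigma_{t,i}^2}{\tau}.
$$

Let $s_t$ be $\ell_t$ sorted in non-increasing order, and let $s=(s_0,\dots,s_{T-1})$.

**Posterior collapse:** A coordinate of $z_T$ is *collapsed* if its posterior equals its prior almost surely, and *active* otherwise. Complete collapse of $z_T$ means $K=0$.

**Horn's problem:** The *Horn cone* $\mathcal H$ is the set of triples $(\operatorname{eig}X,\operatorname{eig}Y,\operatorname{eig}(X+Y))$, for real symmetric $d\times d$ matrices $X,Y$. Horn (1962) conjectured a description of it, which was proved by Klyachko (1998) and Knutson & Tao (1999). A triple of partitions $(\lambda,\mu,\nu)$ lies in $\mathcal H$ exactly when the Littlewood–Richardson coefficient $c^\nu_{\lambda\mu}$ is positive.

## 3 Revisiting linear MHVAE with one anisotropic variance

Theorem 3 below shows that $\mathcal L$ has global minimizers and that they share one value $K^*$ of $K$. We begin with the case in which this value has a closed form.

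**Theorem 1 (One anisotropic variance).** *Suppose that at most one of $\Sigma_1,\dots,\Sigma_{T-1}$ is not a multiple of $I$. Then*

$$
2K^*=\sum_{i=1}^d\max\Big\{0,\ \max_{0\le k<T}\sum_{t=k}^{T-1}\ell_{t,i}\Big\}.\tag{1}
$$

The proof is in Appendix C. For $T=2$ and $\Sigma_1=\sigma_1^2I$, the $i$-th summand is positive exactly when

$$
\theta_i>\frac{\beta_2\eta_{\rm dec}^2}{\sqrt{\beta_1}\,\sigma_1}\qquad\text{or}\qquad\sigma_1^2>\frac{\beta_2}{\beta_1}\eta_{\rm dec}^2 .
$$

This is the condition of Dang et al. for the $i$-th unit to be active. Without isotropy, the positive summands of (1) no longer count the active units.

**Theorem 2 (The number of active units is not determined).** *Let $T=2$ and suppose that*

$$
\ell_{0,1}>-\ell_{1,1}>\ell_{0,2}>-\ell_{1,2}>\dots>\ell_{0,d}>-\ell_{1,d},\qquad \ell_{0,d}>0 .
$$

*Then for every $r\in\{1,\dots,d\}$, some global minimizer of $\mathcal L$ has exactly $r$ active coordinates in $z_2$.*

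The proof is in Appendix C. The hypothesis defines a nonempty open set of hyperparameters. On this set the model can put its entire KL divergence in one coordinate, or spread it over all $d$, at the same loss. Thus no formula for the number of collapsed units can extend Theorem 3 of Dang et al. to general diagonal $\Sigma_1$.

## 4 Beyond one anisotropic variance

### 4.1 The exact collapse condition

In general, the sums of numbers in (1) must be replaced by sums of matrices.

**Theorem 3 (Arbitrary fixed diagonal variances).** *The loss $\mathcal L$ attains its minimum. Every global minimizer has $K=K^*$, where*

$$
2K^*=\min\Big\{\operatorname{tr}Z:\ Z\succeq0,\quad Z\succeq X_k+\dots+X_{T-1}\ \ (0\le k<T),\quad \operatorname{eig}(X_t)=s_t\Big\}.\tag{2}
$$

*The minimum is over real symmetric matrices $Z,X_0,\dots,X_{T-1}$. In particular, $z_T$ collapses completely if and only if there are symmetric $X_t$ with spectra $s_t$ such that*

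$$
X_k+X_{k+1}+\dots+X_{T-1}\preceq0\qquad\text{for all }0\le k<T.\tag{3}
$$

The proof is in Appendix B. Its main step concerns the logarithms of the reconstruction errors of all layers. We show that one achievable array of these numbers minimizes a whole family of convex costs simultaneously. One cost in the family is the training loss, and a limit of others yields (2).

**Remark 1.** The proof also expresses (2) as a linear program with $O(Td^2)$ variables and constraints. The lower bound that follows concerns explicit conditions on the hyperparameters. It does not prevent efficient computation.

### 4.2 A lower bound for collapse criteria

In this subsection all $\beta_t$ and $\eta_{\rm dec}$ equal $1$, so the objective is the ordinary ELBO. A *collapse criterion* is a Boolean combination of sign conditions on real polynomials in the $\theta_i$ and $\sigma_{t,i}$ that holds exactly when $K^*=0$. Its *size* is the sum of the degrees of these polynomials. Writing the criterion with $+$, $\times$ and real constants takes at least that many symbols. In the setting of Theorem 1, Eqn. (1) gives a criterion of size at most $dT^2$.

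**Theorem 4 (Two anisotropic variances).**

*a) Let $\lambda,\mu,\nu$ be partitions with at most $d$ parts and $\langle\nu\rangle=\langle\lambda\rangle+\langle\mu\rangle$. Consider the three-latent model with*

$$
A=\operatorname{diag}(2^{\nu}),\qquad\Sigma_1=\operatorname{diag}(2^{-\lambda}),\qquad\Sigma_2=\operatorname{diag}(2^{-\mu}).\tag{4}
$$

*Then $z_3$ collapses completely at the global minimizers if and only if $c^\nu_{\lambda\mu}>0$.*

*b) For $T\ge3$, every collapse criterion has size at least*

$$
\frac1{d+2}\binom{2d+2}{d+1}-1=\Omega\big(4^d/d^{3/2}\big).
$$

*This remains true when all but two of the fixed variances are set to $I$.*

*c) For every $T$, there is a collapse criterion of size at most $dT\,2^{dT}$.*

The proof is in Appendix D. By part (a), any collapse condition for three latents is also a positivity test for Littlewood–Richardson coefficients. Parts (b) and (c) show that adding a third latent raises the size of the smallest criterion from $O(d)$ to $2^{\Theta(d)}$. At $d=16$, the width in the main hierarchical experiments of Dang et al., the lower bound exceeds $10^8$.

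### 4.3 The error of channelwise analysis

Call a model *channelwise* if all $W_t$ and $U_t$ become diagonal after rotating $x$ to its ordered principal axes and permuting the coordinates of each latent. Such a model is a direct sum of $d$ scalar chains.

Fix the data, the fixed variances and $\beta_1,\dots,\beta_{T-1}$, and vary $\tau$. Let $\tau^*$ be the least $\tau$ for which (3) holds, so that collapse occurs exactly for $\tau\ge\tau^*$. Let $\tau_{\rm ch}$ be the least $\tau$ for which (3) holds with diagonal $X_t$. Applying Theorem 3 to each scalar chain shows that the best channelwise model has $K>0$ whenever $\tau<\tau_{\rm ch}$. Finally, let $\kappa$ be the largest of $\theta_1^2/\theta_d^2$ and the condition numbers of $\Sigma_1,\dots,\Sigma_{T-1}$.

**Theorem 5 (Channelwise models).**

*a) For all $T$ and $d$, we have $\tau^*\le\tau_{\rm ch}\le\kappa^{1/3}\tau^*$.*

*b) For every $\kappa>1$, there is a model with $T=3$, $d=2$ and $\tau_{\rm ch}=\kappa^{1/6}\tau^*$.*

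*c) For $T=3$ and rational inputs, deciding whether $\mathcal L$ has a channelwise global minimizer is NP-hard.*

The proof is in Appendix E. For $\tau^*\le\tau<\tau_{\rm ch}$, channelwise analysis predicts an active top latent even with the best matching of coordinates. Yet that latent is completely collapsed at every global minimizer. Table 1 compares the two regimes.

| | At most one anisotropic fixed variance | Two or more |
|---|---|---|
| Optimal KL of the top latent | Closed form (1) | Matrix problem (2) |
| Smallest criterion at fixed depth | $O(d)$ | $2^{\Theta(d)}$ |
| Channelwise threshold | Exact | Can be off by an unbounded factor |

*Table 1: How far the componentwise theory of collapse extends.*

## 5 Worked examples

All weights and both $\eta$'s equal $1$ here. Write $C_t=\mathbb E(z_tz_t^\top)$. The encoders are those constructed in Lemma 1.

**One or two active units.** Take $T=2$, $A=\operatorname{diag}(25,9)$ and $\Sigma_1=\operatorname{diag}(1/16,1/4)$. Choose $W_1$ so that $\Sigma_1^{-1/2}C_1\Sigma_1^{-1/2}$ has eigenvalues $(25,9)$ and upper left entry $p\in[9,25]$. Then $\det C_1=225/64$ and $\operatorname{tr}C_1=p/16+(34-p)/4$.

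At $p=25$, $C_1$ has eigenvalues $(9/4,25/16)$ and two units of $z_2$ are active. At $p=85/4$, it has eigenvalues $(225/64,1)$ and one unit is active. Both choices attain the minimum loss $4+\log(225/64)$.

**Collapse that channels miss.** Take $T=3$, $A=\operatorname{diag}(8,2)$ and $\Sigma_1=\Sigma_2=\operatorname{diag}(1/4,1)$. Let $\Sigma_1^{-1/2}C_1\Sigma_1^{-1/2}$ have eigenvalues $(8,2)$ and diagonal $(20/3,10/3)$. Then $C_1$ has eigenvalues $(4,1)$, and the second encoder can produce $C_2=I$. The resulting global minimizer has loss $6$ and $K=0$. The best channelwise model has loss $3+\log2+3\cdot2^{-1/3}\approx6.07$ and $K=\frac12\log2$.

## 6 Related works

**Posterior collapse:** The closest work is Dang et al. (2024). We use their model and, like them, eliminate decoders and apply a trace inequality. For one latent layer, Lucas et al. (2019) and Wang & Ziyin (2022) find the optima, and Ichikawa & Hukushima (2023) study training dynamics. More recently, Li (2026) and Doutsas & Figliuzzi (2026) obtained local stability thresholds for nonlinear or non-Gaussian models with one latent layer. Those thresholds are given by leading eigenvalues, whereas ours are global and concern hierarchies. Kuzina & Tomczak (2023) document collapse in deep hierarchies empirically. Koehler et al. (2021) exhibit asymptotic minimizers of different dimensions in a nonlinear VAE, while Theorem 2 concerns attained minima of a linear model. We know of no earlier lower bound on the size of a collapse criterion.

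**Matrix spectra:** Diagonalization is optimal in related multi-hop relay problems (Rong & Hua, 2009). Our proofs rely on the solution of Horn's problem, its multiplicative version (Alekseev et al., 2001) and the determination of its facets (Knutson et al., 2004; Fulton, 2000b). The idea that one point can minimize all convex costs at once appears in Fujishige (1980) for base polytopes and in Atiyah & Bott (1983) for Harder–Narasimhan types. The splitting argument in Lemma 3 follows the pattern of Horn (1962) and Kirwan (1984). We prove the versions we need directly.

## 7 Concluding Remarks

The componentwise formula for the KL divergence of the top latent survives arbitrary depth and one anisotropic fixed variance. The count of active units can already be ambiguous in that setting. A second anisotropic variance brings in all of Horn's inequalities.

Two quantitative gaps remain. The worst-case exponent in Theorem 5 lies between $1/6$ and $1/3$. The exponential growth rate in Theorem 4 lies between $4$ and $8$ when $T=3$. Our results concern global minimizers of linear models with equal latent widths, and do not address training dynamics or nonlinear networks.

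# Appendix

## A Published results used in the proofs

**(F1) The Horn cone** (Klyachko, 1998; Knutson & Tao, 1999; Fulton, 2000a, Theorems 1, 3 and 11). The cone $\mathcal H$ is a linear image of the hive cone, which has $O(d^2)$ variables and $O(d^2)$ linear inequalities with coefficients $0,\pm1$. For partitions, $(\lambda,\mu,\nu)\in\mathcal H$ if and only if $c^\nu_{\lambda\mu}>0$.

**(F2) Products** (Alekseev et al., 2001, Theorem 4.2). Real matrices with singular values $e^{v_1},\dots,e^{v_n}$ and product $I$ exist if and only if real symmetric matrices with spectra $v_1,\dots,v_n$ and sum $0$ exist. Taking $n=3$ and using singular value decompositions gives the following form. If $S\succ0$ has $\log\operatorname{eig}S=v$ and $b$ is non-increasing, then $(v,b,a)\in\mathcal H$ if and only if

$$
a=\log\operatorname{eig}\big(S^{1/2}O\operatorname{diag}(e^b)O^\top S^{1/2}\big)\quad\text{for some orthogonal }O .
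$$

**(F3) Facets** (Fulton, 2000b, Theorems 1, 3 and 6, using Knutson et al., 2004). For $I=\{i_1<\dots<i_r\}\subseteq\{1,\dots,d\}$, put $\pi(I)=(i_r-r,\dots,i_1-1)$. The spectra $y_0,y_1,y_2$ of real symmetric matrices with $Y_0\preceq Y_1+Y_2$ form a full-dimensional cone. It is defined by the ordering inequalities together with

$$
\sum_{i\in I_0}y_{0,i}\le\sum_{i\in I_1}y_{1,i}+\sum_{i\in I_2}y_{2,i}\qquad\text{whenever }|I_0|=|I_1|=|I_2|\ge1\text{ and }c^{\pi(I_0)}_{\pi(I_1)\pi(I_2)}=1.\tag{5}
$$

None of these inequalities is redundant.

**(F4) Matrix inequalities** (Bhatia, 1997, Chapter III). Let $P,Q$ be symmetric $n\times n$ matrices.

- If $P\succeq Q$, then $\operatorname{eig}P\ge\operatorname{eig}Q$ entrywise.
- $\operatorname{tr}(PQ)\ge\sum_i\operatorname{eig}_i(P)\operatorname{eig}_{n+1-i}(Q)$.
- (Lidskii) $\operatorname{eig}P-\operatorname{eig}Q$ is majorized by $\operatorname{eig}(P-Q)$. Hence $\langle f(\operatorname{eig}P-\operatorname{eig}Q)\rangle\le\operatorname{tr}f(P-Q)$ for convex $f$.

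**(F5) Interlacing** (Horn & Johnson, 2013, Section 4.3). If $\alpha_1\ge\gamma_1\ge\dots\ge\alpha_n\ge\gamma_n$, then $\operatorname{diag}(\gamma)+vv^\top$ has spectrum $\alpha$ for some real vector $v$.

## B Proof of the exact collapse condition

### B.1 Reduction to spectra

Put $b_0=0$. Let $\mathcal P$ be the set of tuples $(a_0,\dots,a_{T-1},b_1,\dots,b_T)$ of non-increasing vectors in $\mathbb R^d$ with

$$
b_t\ge0\quad(1\le t\le T),\qquad (s_t,b_t,a_t)\in\mathcal H\quad(0\le t<T).
$$

By (F1), $\mathcal P$ is a polyhedron. It contains the point $b=0$, $a=s$. To each point we attach the array $m=(m_0,\dots,m_{T-1})$ with $m_t=a_t-b_{t+1}$. These arrays form a nonempty polyhedron $\mathcal M$. Since $\langle a_t\rangle=\langle s_t\rangle+\langle b_t\rangle$, telescoping gives

$$
\langle m\rangle=\langle s\rangle-\langle b_T\rangle.\tag{6}
$$

Let $\varphi(u)=e^u-u$ and $c=\langle s\rangle+\tau^{-1}\sum_{i>d}\theta_i^2$.

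**Lemma 1.** *(i) Every choice of parameters gives a point of $\mathcal P$ with $2K\ge\langle b_T\rangle$ and*

$$
\mathcal L/\beta_T\ge c+\langle\varphi(m)\rangle+2K-\langle b_T\rangle .
$$

*(ii) For every point of $\mathcal P$, there are parameters with $\mathcal L/\beta_T=c+\langle\varphi(m)\rangle$ whose number of active units equals the number of positive entries of $b_T$.*

*Proof.* (i) The second moments satisfy $C_0=A$ and $C_t=W_tC_{t-1}W_t^\top+\Sigma_t$. Put $G_t=\Sigma_t^{-1/2}W_tC_{t-1}^{1/2}$, so that

$$
C_t=\Sigma_t^{1/2}(I+G_tG_t^\top)\Sigma_t^{1/2}.
$$

Let $b_t=\log\operatorname{eig}(I+G_tG_t^\top)\ge0$. Let $a_t$ list the logarithms of the $d$ largest eigenvalues of $\beta_tC_t/\tau$. Then $a_0=s_0$, and (F2) with $S=\beta_t\Sigma_t/\tau$ shows that $(a,b)\in\mathcal P$.

Linear least squares gives

$$
\min_{U}\mathbb E\|z_{t-1}-Uz_t\|^2=\operatorname{tr}\big(C_{t-1}-C_{t-1}W_t^\top C_t^{-1}W_tC_{t-1}\big)=\operatorname{tr}\big(C_{t-1}(I+G_t^\top G_t)^{-1}\big).
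$$

By the trace inequality in (F4),

$$
\frac{\beta_{t-1}}\tau\,\mathbb E\|z_{t-1}-U_tz_t\|^2\ge\langle e^{m_{t-1}}\rangle+\mathbf 1_{\{t=1\}}\,\tau^{-1}\sum_{i>d}\theta_i^2.\tag{7}
$$

With $\bar C=C_T/\eta_{\rm enc}^2$, the Gaussian KL formula reads

$$
2K=\langle b_T\rangle+\big(\operatorname{tr}\bar C-d-\log\det\bar C\big)\ge\langle b_T\rangle .\tag{8}
$$

Summing (7) over $t$ and using (6) proves (i).

(ii) We build the encoders in order. Suppose that $\beta_{t-1}C_{t-1}/\tau$ has leading eigenvalues $e^{a_{t-1}}$, which holds for $t=1$. Let the diagonal matrix $\Lambda$ contain the $d$ leading eigenvalues of $C_{t-1}$, and let $V$ contain corresponding orthonormal eigenvectors. Set

$$
W_t=\Sigma_t^{1/2}O_t\operatorname{diag}(e^{b_t}-1)^{1/2}\Lambda^{-1/2}V^\top
$$

with $O_t$ orthogonal, and use the least squares decoder. Then $G_t^\top G_t=V\operatorname{diag}(e^{b_t}-1)V^\top$, so (7) is an equality.

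For $t<T$, (F2) supplies an $O_t$ for which $\beta_tC_t/\tau$ has spectrum $e^{a_t}$. For $t=T$, take $O_T=I$ and $\Sigma_T=\eta_{\rm enc}^2\operatorname{diag}(e^{-b_T})$. Then $\bar C=I$, so (8) is an equality.

If $b_{T,i}=0$, the $i$-th row of $W_T$ vanishes and the $i$-th variance equals that of the prior. If $b_{T,i}>0$, the two variances differ. This gives the stated number of active units. ∎

### B.2 An additive problem with the same optimum

A *configuration* consists of symmetric matrices $X_0,\dots,X_{T-1}$ with $\operatorname{eig}X_t=s_t$, and positive semidefinite matrices $B_1,\dots,B_T$. We set $B_0=0$ and

$$
M_t=X_t+B_t-B_{t+1}\qquad(0\le t<T).
$$

**Lemma 2.** *(i) Every configuration gives a point of $\mathcal P$ with $b_t=\operatorname{eig}B_t$ such that $m_t$ is majorized by $\operatorname{eig}M_t$ for all $t$.*

*(ii) For every point of $\mathcal P$, there is a configuration with $\operatorname{eig}B_t=b_t$ in which the eigenvalues of $M_t$ are the entries of $m_t$.*

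*Proof.* For (i), put $a_t=\operatorname{eig}(X_t+B_t)$ and apply Lidskii's theorem. For (ii), suppose $B_t$ has been chosen. The definition of $\mathcal H$ and an orthogonal conjugation give an $X_t$ with $\operatorname{eig}(X_t+B_t)=a_t$. Let $B_{t+1}$ have the same ordered eigenvectors as $X_t+B_t$, with eigenvalues $b_{t+1}$. ∎

Call a smooth function $f:\mathbb R\to\mathbb R$ *admissible* if $f''>0$ and $f'(0)=0$. Such an $f$ is strictly convex and coercive. Therefore $\langle f(m)\rangle$ has a unique minimizer $m^f$ on $\mathcal M$. The function $\varphi$ is admissible.

**Lemma 3.** *Let $f$ be admissible. Then:*

1. *all entries of $m^f$ are nonpositive;*
2. *each nonzero entry of $m^f$ is the average of a subfamily of the $dT$ entries of $s$;*
3. *$\langle s\rangle-\langle m^f\rangle$ is the sum of a possibly empty subfamily of these entries.*

*Proof.* Realize $m^f$ by Lemma 2(ii). By Lemma 2(i), this configuration minimizes $\sum_t\operatorname{tr}f(M_t)$ over all configurations. Put $M_T=0$ and $N_t=f'(M_t)$, so that $N_T=0$. Since $f'$ is strictly increasing, $M_t$ and $N_t$ have the same eigenspaces.

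The gradient with respect to $B_t$ is $N_t-N_{t-1}$. Optimality over the positive semidefinite cone gives

$$
N_t\succeq N_{t-1},\qquad (N_t-N_{t-1})B_t=0\qquad(1\le t\le T).\tag{9}
$$

Hence $N_t\preceq0$, and so $M_t\preceq0$. This proves claim 1.

Next replace $X_t$ by $e^{\epsilon\Omega}X_te^{-\epsilon\Omega}$ with $\Omega$ skew-symmetric. The derivative at $\epsilon=0$ is $\operatorname{tr}\big(\Omega(X_tN_t-N_tX_t)\big)$. It vanishes for every such $\Omega$, so $N_t$ commutes with $X_t$.

We show by induction that $N_t$ commutes with $B_t$. This is clear for $t=0$. If it holds for some $t<T$, then $N_t$ also commutes with $B_{t+1}=X_t+B_t-M_t$. By (9),

$$
N_{t+1}B_{t+1}=N_tB_{t+1}=B_{t+1}N_t .\tag{10}
$$

This matrix is symmetric, so $N_{t+1}$ commutes with $B_{t+1}$, which completes the induction.

Fix $u\in\mathbb R$, and let $\Pi_t$ be the orthogonal projection onto $\ker(M_t-uI)$. By interpolation, one polynomial $p$ satisfies $\Pi_t=p(N_t)$ for all $t$. Eqn. (10) then gives $\Pi_{t+1}B_{t+1}=B_{t+1}\Pi_t$. The $B$-terms in $\sum_{t<T}\operatorname{tr}(\Pi_tM_t)$ therefore telescope:

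$$
u\sum_{t<T}\operatorname{rank}\Pi_t=\sum_{t<T}\operatorname{tr}(\Pi_tX_t)-\operatorname{tr}(\Pi_TB_T).
$$

Since $\Pi_t$ commutes with $X_t$, the number $\operatorname{tr}(\Pi_tX_t)$ is a sum of $\operatorname{rank}\Pi_t$ entries of $s_t$. For $u\ne0$ we have $\Pi_T=0$, which proves claim 2. For $u=0$ we have $\Pi_T=I$, which together with (6) proves claim 3. ∎

**Lemma 4.** *The array $m^f$ is the same for all admissible $f$. This common array $m^*$ also minimizes $\|m\|_1$ on $\mathcal M$.*

*Proof.* By claim 2 of Lemma 3, all $m^f$ lie in one finite set $F\subset\mathcal M$. Let $f,g$ be admissible. Then so is $f_\rho=(1-\rho)f+\rho g$ for $\rho\in[0,1]$.

For $m\in F$, the set of $\rho$ for which $m$ minimizes $\langle f_\rho(\cdot)\rangle$ on $\mathcal M$ is closed. These finitely many sets cover $[0,1]$, and they are disjoint because minimizers are unique. Since $[0,1]$ is connected, only one of them is nonempty. Thus $m^f=m^g$.

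For the last claim, take $f(u)=\sqrt{u^2+\epsilon^2}$ and let $\epsilon\to0$. ∎

### B.3 Proof of Theorem 3

By Lemma 1, the minimum of $\mathcal L/\beta_T$ is attained and equals $c+\langle\varphi(m^*)\rangle$. Moreover, every global minimizer has $m=m^*$ and $2K=\langle b_T\rangle$. Since $m^*\le0$, Eqn. (6) gives

$$
2K^*=\langle s\rangle+\|m^*\|_1 .\tag{11}
$$

Take a configuration realizing $m^*$. All its $M_t$ are negative semidefinite, so

$$
X_k+\dots+X_{T-1}=\sum_{t=k}^{T-1}M_t-B_k+B_T\preceq B_T .
$$

Thus $Z=B_T$ is feasible in (2) and has trace $2K^*$.

Conversely, let $Z,X_0,\dots,X_{T-1}$ be feasible in (2). Define a configuration by

$$
B_T=Z,\qquad B_k=Z-(X_k+\dots+X_{T-1})\succeq0\quad(1\le k<T).
$$

It has $M_t=0$ for $t\ge1$, and $M_0=X_0+\dots+X_{T-1}-Z\preceq0$. Lemmas 4 and 2(i) give

$$
\|m^*\|_1\le\|\operatorname{eig}M_0\|_1=\operatorname{tr}Z-\langle s\rangle .
$$

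By (11), $2K^*\le\operatorname{tr}Z$. ∎

Lemma 4 and Eqns. (6) and (11) also give

$$
2K^*=\min\{\langle b_T\rangle:\ (a,b)\in\mathcal P,\ m\le0\}.\tag{12}
$$

By (F1), this is the linear program mentioned in Remark 1.

## C Proofs for one anisotropic variance

**Proof of Theorem 1.** In (2), take $X_t=\operatorname{diag}(\ell_t)$, and let $Z$ be diagonal with the summands of (1) as its entries. This choice is feasible, which proves the upper bound. For $T=1$, the lower bound follows from eigenvalue monotonicity.

For $T\ge2$, choose $j\ge1$ so that $X_t$ is a scalar matrix for every $t\notin\{0,j\}$. Grouping the constraints of (2) according to whether $k>j$, $1\le k\le j$ or $k=0$ turns them into

$$
Z\succeq c_0I,\qquad Z\succeq X_j+c_1I,\qquad Z\succeq X_0+X_j+c_2I,
$$

where the first constraint includes $Z\succeq0$. Hence $\operatorname{eig}_i(Z-X_j)\ge\max\{c_1,\ell_{0,i}+c_2\}$.

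Apply Lidskii's theorem with $P=Z-X_j$, $Q=-X_j$ and the nondecreasing convex function $h(u)=\max\{c_0,u\}$. Since $\operatorname{eig}_iQ=-\ell_{j,i}$, we obtain

$$
\operatorname{tr}Z=\operatorname{tr}h(Z)\ge\sum_i\max\{c_0,\ \ell_{j,i}+c_1,\ \ell_{0,i}+\ell_{j,i}+c_2\}.
$$

This is the right side of (1). ∎

**Proof of Theorem 2.** Split $\{1,\dots,d\}$ into $r$ nonempty intervals. On each interval, $\ell_0$ and $-\ell_1$ interlace strictly. By (F5), there are vectors $v_1,\dots,v_r$, supported on the respective intervals, such that

$$
X_0:=-\operatorname{diag}(\ell_1)+\sum_{j=1}^rv_jv_j^\top
$$

has spectrum $\ell_0$. Strict interlacing forces every $v_j\ne0$.

Put $X_1=\operatorname{diag}(\ell_1)$, $B_1=X_0$ and $B_2=\sum_jv_jv_j^\top$. This is a configuration because $\ell_{0,d}>0$, and it has $M_0=M_1=0$. Lemma 2(i) gives a point of $\mathcal P$ with $m=0$ and exactly $r$ positive entries in $b_2$. Since $\varphi$ is minimized at $0$, Lemma 1 turns this point into a global minimizer with $r$ active units. ∎

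## D Proofs for collapse criteria

We prove Theorem 4. Parts (a) and (b) use one observation. If $T=3$ and $s_1,s_2\le0$, the conditions in (3) for $k=1,2$ hold automatically. Collapse is then equivalent to the existence of matrices with the prescribed spectra such that

$$
X_0\preceq(-X_1)+(-X_2).\tag{13}
$$

**Part (a).** In model (4), the two sides of (13) have equal traces, so (13) forces equality. After division by $\log2$, this says that $(\lambda,\mu,\nu)\in\mathcal H$. Now apply (F1).

**Part (b).** Setting a fixed variance to $I$ makes the corresponding $X_t$ zero, and does not increase the size of a criterion. It therefore suffices to treat $T=3$. Discard any polynomials of the criterion that are identically zero, since their signs are constant. Let $P$ be the product of the remaining ones.

*Each inequality in (5) contributes a factor of $P$.* Put $y_0=\ell_0$, $y_1=-\ell_1$ and $y_2=-\ell_2$. By (F3), each inequality in (5) defines a facet. Choose a point in its relative interior, where all the other inequalities, including the orderings, are strict.

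Adding $w$ to all entries of $y_1$ and $y_2$, and $2w$ to all entries of $y_0$, preserves every slack. We may therefore assume $y_1,y_2>0$. Near this point, (13) shows that collapse is equivalent to $h\le0$, where

$$
h=\prod_{i\in I_0}\theta_i\prod_{i\in I_1}\sigma_{1,i}\prod_{i\in I_2}\sigma_{2,i}-1 .
$$

The truth value of the criterion is locally constant wherever $P\ne0$. Hence $P$ vanishes on a nonempty relatively open part of $\{h=0\}$.

Write $h=vg-1$, with $v$ a variable and $g$ a monomial in the other variables. Substituting $v=1/g$ in $P$ gives a rational function that vanishes on an open set, and therefore identically. Division with respect to $v$ shows that $h$ divides $g^nP$ for some $n$. The polynomial $h$ is irreducible, because it is linear in $v$ with coprime coefficients. It does not divide $g$, so it divides $P$.

Different triples $(I_0,I_1,I_2)$ give non-proportional polynomials $h$. The size of the criterion, which is $\deg P$, is thus at least the number of inequalities in (5).

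*Counting the inequalities.* The map $\pi$ is a bijection from $r$-element subsets to partitions inside an $r\times(d-r)$ box. Let $\zeta\subseteq\rho$ be two such partitions. We claim that $c^\rho_{\zeta\xi}=1$ for some $\xi$.

Fill each column of the skew diagram $\rho/\zeta$ with $1,2,3,\dots$ from the top. This filling is semistandard. Let $\xi$ be its content. In any semistandard filling, the $j$-th cell of a column contains at least $j$. So $\xi$ dominates every other content and arises from exactly one filling. Schur functions are unitriangular with respect to monomial symmetric functions in dominance order. Hence the Schur function of $\xi$ has coefficient $1$ in the skew Schur function of $\rho/\zeta$, which means $c^\rho_{\zeta\xi}=1$. This forces $\xi\subseteq\rho$, so $\xi$ also fits in the box.

Each pair $\zeta\subseteq\rho$ with $1\le r\le d$ therefore gives its own inequality. Over $0\le r\le d$, these pairs correspond to pairs of $d$-step lattice paths with common endpoints, one never passing above the other. Their number is the Catalan number $\frac1{d+2}\binom{2d+2}{d+1}$ (Stanley, 1999, Exercise 6.19). Removing the single pair with $r=0$ proves (b).

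**Part (c).** The constraints in (12) are polyhedral jointly in $(s,a,b)$. Hence $2K^*$ is a convex piecewise linear function on the cone of sorted arrays $s$. It is the maximum of the linear forms of its full-dimensional pieces.

By claim 3 of Lemma 3, at each $s$ this function equals one of the $2^{dT}$ subset sums of $s$. Finitely many hyperplanes cannot cover an open set, so on each full-dimensional piece it coincides with a single subset sum. Since $K^*\ge0$, the condition $K^*=0$ says that all these subset sums are nonpositive. Each such inequality states that a product of at most $dT$ variables is at most $1$. ∎

## E Proofs for channelwise models

We prove Theorem 5. Multiplying $\tau$ by $e^\epsilon$ subtracts $\epsilon I$ from each $X_t$. Together with compactness of the sets of matrices with given spectra, this shows that both thresholds exist. Clearly $\tau^*\le\tau_{\rm ch}$.

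**Part (a).** Work at $\tau=\tau^*$, and let $X_0,\dots,X_{T-1}$ satisfy (3). The *spread* of a vector is its largest entry minus its smallest. Each $s_t$ has spread at most $\log\kappa$. If two oppositely ordered vectors have spread at most $\log\kappa$, then so does their sum, because their coordinate differences have opposite signs.

Put $u_1=s_{T-1}$. For $n=2,\dots,T$, obtain $u_n$ by adding to $u_{n-1}$ a rearrangement of $s_{T-n}$ ordered oppositely to $u_{n-1}$. These vectors are the sums in (3) for one choice of diagonal matrices. We bound their entries in three cases.

- For $n=1$, we have $u_1\le0$ by (3).
- For $n=2$, Lidskii's theorem shows that $u_2$ is majorized by $\operatorname{eig}(X_{T-2}+X_{T-1})$, so $u_2\le0$.
- For $n\ge3$, taking traces in (3) gives $\langle u_n\rangle\le0$. The spread of $u_n$ is at most $\log\kappa$, so $u_n\le\log\kappa\le\frac n3\log\kappa$.

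Multiplying $\tau$ by $\kappa^{1/3}$ subtracts $\frac n3\log\kappa$ from $u_n$. This makes all the sums nonpositive.

**Part (b).** Put $\omega=\sqrt\kappa$ and $\beta_1=\beta_2=1$, and take

$$
A=\operatorname{diag}(\omega^3,\omega),\qquad\Sigma_1=\Sigma_2=\operatorname{diag}(\omega^{-2},1).
$$

All three matrices have condition number $\kappa$. Work at $\tau=1$, in units of $\log\omega$.

Let $u,v$ be unit vectors with $u^\top v=1/2$. Put $X_1=-2uu^\top$, $X_2=-2vv^\top$ and $X_0=-X_1-X_2$. Then $X_0$ has spectrum $(3,1)$, so (3) holds. For $\tau<1$, the full sum has positive trace. Hence $\tau^*=1$.

For diagonal matrices with $X_0=\operatorname{diag}(3,1)$, the full sum at $\tau=1$ has diagonal $(-1,1)$, $(1,-1)$ or $(3,-3)$. It can be made nonpositive exactly when $3\log\tau\ge\log\omega$, and the shorter sums are then nonpositive too. Hence $\tau_{\rm ch}=\omega^{1/3}=\kappa^{1/6}$.

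**Part (c).** We reduce from Numerical Matching with Target Sums. Given lists $\lambda,\mu,\nu$ of $d$ positive integers, this problem asks whether $\lambda$ and $\mu$ can be permuted so that $\lambda_i+\mu_i=\nu_i$ for all $i$. It is NP-complete even with unary input (Garey & Johnson, 1979, problem SP17).

Sort the lists, and suppose first that $(\lambda,\mu,\nu)\in\mathcal H$. We claim that model (4) has a channelwise global minimizer exactly when a matching exists.

By Theorem 4(a), $K^*=0$. In a channelwise global minimizer, every scalar chain is therefore optimal for its own loss and has zero KL divergence. Theorem 3 with $d=1$ gives $\nu_i\le\lambda_i+\mu_i$ in the ordering defined by the chains. The totals agree, so all these inequalities are equalities.

Conversely, suppose that a matching exists. In its $i$-th scalar chain, the choice $(b_1,b_2,b_3)=(\nu_i,\mu_i,0)\log2$ has $m=0$. By Lemma 1(ii), the direct sum of these chains has loss $3d$. Since $c=0$ and $\varphi\ge1$, Lemma 1(i) shows that this is the global minimum. The claim follows.

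The reduction tests membership in $\mathcal H$ by linear programming, using (F1). If the test succeeds, it outputs model (4), which has polynomial bit length. If the test fails, no matching exists, and it outputs model (4) for $\lambda=\mu=(2,0)$ and $\nu=(3,1)$. By the computation in part (b), this triple lies in $\mathcal H$ and has no matching, so it is a negative instance. ∎
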